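# A NOTE ON THE DIMENSION NEEDED FOR ONE-STAGE CONTRACTION

Claude

*Autonomous unpublished manuscript*

> Van Nunen and Wessels, following Walter and Fox, turn a $J$-stage contraction into a one-stage contraction by changing the metric. On $\mathbb R^n$ this uses a normed space of dimension $nJ$. We show that for continuous operators, and complete metrics with the usual topology, the Hausdorff dimension needed in the worst case is exactly $(n-1)J+1$. For continuous embeddings in normed spaces and $n,J\ge2$, the worst case lies between $(n-1)J+2$ and $nJ$, and it equals $nJ$ if the new distance has to dominate the old one. Without domination it falls to exactly $n+1$ for Lipschitz operators and to $n$ for nonexpansive ones.

Van Nunen and Wessels [16] replace the multistage contraction of Denardo [4] and Lippman [13] by a one-stage contraction. For Markov decision processes they only need to change the weight function. For a general operator their Remark 3 passes to a new metric, due in one form to Walter [17] and in another to Fox, and their Lemma 3 extends Fox's idea to operators whose orbits approach each other geometrically. These metrics record several successive iterates at once, so the space becomes much larger. The present note determines how far this enlargement can be avoided.

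That some contracting metric exists is the subject of the converses to Banach's theorem by Bessaga [1], Janos [8] and Meyers [14], and more recently by Daskalakis, Tzamos and Zampetakis [3]. A construction like Fox's has lately been used for average reward Q-learning [2]. These results do not address the least possible dimension, and we know of no earlier lower bound that grows with the number of stages. The usual obstruction to making a map Lipschitz in a metric of small dimension is topological entropy [9, Theorem 3.2.9]. It gives nothing here, since all orbits tend to one point, uniformly on bounded sets.

Let $\mathbb R^n$ carry a norm $\|\cdot\|$, for instance a weighted supremum norm on $n$ states. An operator $U:\mathbb R^n\to\mathbb R^n$ is a *$J$-stage contraction* if, for some $\alpha\in(0,1)$,

$$\|U^Ju-U^Ju'\|\le\alpha^J\|u-u'\|\quad\text{for all }u,u'.$$

It then has a unique fixed point, which we take to be $0$. Fox's metric is

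$$\lambda(u,u')\equiv\max_{0\le k<J}\alpha^{-k}\|U^ku-U^ku'\|,$$

and Walter's has a sum in place of the maximum.

A *representation of $U$ in dimension $N$* is a continuous one-to-one map $h$ from $\mathbb R^n$ into an $N$-dimensional normed space, such that $U$ is a one-stage contraction for the metric $d(u,u')\equiv\|h(u)-h(u')\|$. The new norm is arbitrary and $h$ may be nonlinear. The representation is *dominating* if $\|u-u'\|\le C\,d(u,u')$ for some constant $C$, so that error bounds in $d$ carry over to the original norm. For continuous $U$, the metrics of Walter and Fox come from the dominating representation

$$h(u)=(u,\ \alpha^{-1}Uu,\ \dots,\ \alpha^{-(J-1)}U^{J-1}u)$$

in dimension $nJ$.

The first theorem allows general metrics. A metric is called *continuous* if it is a continuous function on $\mathbb R^n\times\mathbb R^n$.

**THEOREM 1.** *Let $n,J\ge1$ and $D\equiv(n-1)J+1$.*

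*(a) For every continuous $J$-stage contraction $U$ on $\mathbb R^n$ and every $\rho\in(0,1)$, there is a complete metric, inducing the usual topology and of Hausdorff dimension at most $D$, for which $U$ is a $\rho$-contraction.*

*(b) There is a Hölder continuous $U$ with $U^J=0$, such that every continuous metric for which $U$ is Lipschitz has Hausdorff dimension at least $D$.*

The second theorem concerns normed spaces.

**THEOREM 2.** *Let $n,J\ge2$.*

*(a) There is a Hölder continuous $U$ with $U^J=0$ that has no representation in dimension below $(n-1)J+2$. In particular, for $J=2$ the dimension $2n$ of Walter and Fox cannot be lowered.*

*(b) There is a continuous $U$ with $U^J=0$ that has no dominating representation in dimension below $nJ$.*

*(c) Every Lipschitz $J$-stage contraction has a representation in dimension $n+1$. There is a Lipschitz $U$ with $U^2=0$ that has none in dimension $n$.*

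*(d) Every nonexpansive $J$-stage contraction has a representation in dimension $n$, by a homeomorphism of $\mathbb R^n$ and with the original norm.*

We shall use two classical facts.

(A) If $\Phi$ is a Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$, then almost every point has at most countably many preimages. This follows from Lipschitz extension and the area formula [5, Chapter 3].

(B) A continuous map $\varphi:[0,1]^m\to[0,1]^m$ is onto if, for each $i$, $\varphi_i=0$ on the face $x_i=0$ and $\varphi_i=1$ on the face $x_i=1$. This is the Poincaré–Miranda theorem [11].

Seven lemmas give the proofs. Lemmas 1 and 2 contain the main example, Lemmas 3 and 4 the matching metric, and Lemmas 5–7 the rest of Theorem 2.

**LEMMA 1.** *Let $Q_k\equiv[2k,2k+1]\times[0,1]^{n-1}$, and let $f_k:Q_k\to Q_{k-1}$ be continuous for $1\le k<J$. These maps have a common continuous extension $U$ to $\mathbb R^n$ with $U^J=0$. It is Hölder continuous if the $f_k$ are.*

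**PROOF.** For $J=1$ take $U=0$. Otherwise put $U=0$ on $Q_0$ and $U=f_k$ on $Q_k$. Between consecutive cubes, interpolate linearly in the first coordinate. This defines $U$ on $[0,2J-1]\times[0,1]^{n-1}$. Extend it to $\mathbb R^n$ by first projecting coordinatewise onto this box. Both steps preserve Hölder continuity.

We always have $(Uu)_1\le2J-3$. If $u_1\le2k+1$ with $k\ge1$, then $(Uu)_1\le2k-1$. If $u_1\le1$, then $Uu=0$. Hence $U^J=0$. ∎

For $m\ge1$ there is a Peano curve from $[0,1]$ onto $[0,1]^{m+1}$ that is Hölder continuous with exponent $1/(m+1)$ (see [15]). Let $\gamma_m$ consist of its first $m$ coordinates. Then $\gamma_m$ visits every point of $[0,1]^m$ uncountably often.

**LEMMA 2.** *Let $Q_0,\dots,Q_{J-1}\subset\mathbb R^n$ be affine copies of $[0,1]^m$, each with coordinates $(t,y)\in[0,1]\times[0,1]^{m-1}$. Suppose that, for $1\le k<J$, the operator $U$ maps $Q_k$ to $Q_{k-1}$ by*

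$$U(t,y)=\gamma_m(t).$$

*Let $d$ be a continuous metric for which $U$ is Lipschitz. Then there is a Lipschitz map from $(Q_{J-1},d)$ onto $[0,1]^{(m-1)J+1}$. If $J\ge2$, it can be chosen so that every point has uncountably many preimages.*

**PROOF.** Let $F_{ki}$ and $F'_{ki}$ be the faces of $Q_k$ on which the $i$th coordinate is $0$ and $1$. They are compact and disjoint, so their $d$-distance is positive. The function

$$\varphi_{ki}(u)\equiv\min\{1,\ d(u,F_{ki})/d(F'_{ki},F_{ki})\}$$

is continuous and $d$-Lipschitz. It equals $0$ on $F_{ki}$ and $1$ on $F'_{ki}$. Define $\Phi_k$ on $Q_k$ by

$$\Phi_0\equiv(\varphi_{01},\dots,\varphi_{0m}),\qquad
\Phi_k(u)\equiv\big(\varphi_{k2}(u),\dots,\varphi_{km}(u),\ \Phi_{k-1}(Uu)\big).$$

Each $\Phi_k$ is $d$-Lipschitz, with values in $[0,1]^{m+k(m-1)}$. By (B), $\Phi_0$ is onto.

Suppose that $\Phi_{k-1}$ is onto, and let $(a,b)$ be a target point for $\Phi_k$, with $a\in[0,1]^{m-1}$. Choose $z\in Q_{k-1}$ with $\Phi_{k-1}(z)=b$. There are uncountably many $t$ with $\gamma_m(t)=z$. For each of them, (B) applied to the slice $\{t\}\times[0,1]^{m-1}$ gives a $y$ with $(\varphi_{k2},\dots,\varphi_{km})(t,y)=a$. Thus $\Phi_k(t,y)=(a,b)$. By induction, $\Phi_{J-1}$ is the required map. ∎

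Now apply Lemma 1 to the maps of Lemma 2 with $m=n$. Lipschitz maps do not increase Hausdorff dimension, so Theorem 1(b) follows.

Suppose that $J\ge2$ and that this operator has a representation $h$ in dimension at most $D$. We may regard $h(Q_{J-1})$ as a subset of $\mathbb R^D$. Then $\Phi_{J-1}\circ h^{-1}$ is Lipschitz on this subset and takes every value in $[0,1]^D$ uncountably often. This contradicts (A) and proves Theorem 2(a).

For the upper bound we use the category method behind Szpilrajn's theorem on topological and Hausdorff dimension [7, Chapter VII]. We combine it with boundaries that each orbit meets only a few times, an idea used for homeomorphisms by Kulesza [10] and Lindenstrauss [12]. The new point is the count in Lemma 3.

In Lemmas 3 and 4, $U$ is a continuous $J$-stage contraction. Since $\|U^{qJ+r}u\|\le\alpha^{qJ}\|U^ru\|$, the forward orbit of a bounded set is bounded and tends to $0$ uniformly.

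Call a closed ball $B$ *wandering* if $0\notin B$ and $U^k(B)\cap B=\emptyset$ for all $k\ge1$. Every sufficiently small ball about a point $z\ne0$ is wandering. Indeed, uniform convergence takes care of all large $k$. For the finitely many other $k$ we use continuity and $U^kz\ne z$.

**LEMMA 3.** *Let $t_i(u)\equiv\|u-z_i\|/r_i$ for $i=1,\dots,q$, where each ball $\{t_i\le2\}$ is wandering and repetitions are allowed. Then almost every $c\in(1,2)^q$ has the following property: for every $u\in\mathbb R^n$, at most $D$ pairs $(i,k)$ with $k\ge0$ satisfy*

$$t_i(U^ku)=c_i.\tag{1}$$

**PROOF.** There are countably many sets of $D+1$ pairs. It therefore suffices to fix one such set and to show that, for almost every $c$, its equations (1) have no common solution. An orbit visits a wandering ball at most once, so we may assume that the indices $i$ in the set are distinct.

Group the pairs by the residue of $k$ modulo $J$. Since $D+1>(n-1)J$, some group has at least $n$ members. Let $r\in\{0,\dots,J-1\}$ be the least such residue, and select pairs $(i_1,k_1),\dots,(i_n,k_n)$ from its group. These pairs and those of smaller residue number at most

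$$n+(n-1)(J-1)=D.$$

So there is a further pair $(i_0,k_0)$ of residue at least $r$. In particular $k_0\ge r$. Put

$$\Phi(v)\equiv\big(t_{i_1}(U^{k_1-r}v),\dots,t_{i_n}(U^{k_n-r}v)\big),\qquad
\varphi(v)\equiv t_{i_0}(U^{k_0-r}v).$$

Only powers of $U^J$ occur in $\Phi$, so $\Phi:\mathbb R^n\to\mathbb R^n$ is Lipschitz. The function $\varphi$ is continuous. Hence

$$Z\equiv\{(\Phi(v),\varphi(v)):v\in\mathbb R^n\}$$

is $\sigma$-compact, and by (A) its section over almost every point of $\mathbb R^n$ is countable. By Fubini's theorem, $Z$ is a null set in $\mathbb R^{n+1}$. A common solution $u$ would give $(c_{i_1},\dots,c_{i_n},c_{i_0})\in Z$, by taking $v=U^ru$. ∎

**LEMMA 4.** *For every $\rho\in(0,1)$ there are countably many continuous real functions $g_j$ on $\mathbb R^n$ such that*

$$d(u,u')\equiv\sup_{j}\ \sup_{k\ge0}\ \rho^{-k}\,|g_j(U^ku)-g_j(U^ku')|$$

*is a metric with the properties stated in Theorem 1(a).*

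**PROOF.** We use functions $t_j(u)=\|u-z_j\|/r_j$ for which $B_j\equiv\{t_j\le2\}$ is wandering. They are indexed by two disjoint countable sets.

The set $I_0=\{1,2,\dots\}$ enumerates all such functions with rational $z_j$ and $r_j$. If $u\ne0$ and $u'\ne u$, then some $j\in I_0$ has $t_j(u)<1$ and $t_j(u')>2$.

To obtain $I_1$, cover each shell $\{l\le\|u\|\le l+1\}$, $l=1,2,\dots$, by finitely many sets $\{t_j<1\}$ with $z_j$ in the shell and $r_j\le1$. A bounded set meets only finitely many $B_j$ with $j\in I_1$.

Write $K_l\equiv\{\|u\|\le l\}$. For $j\in I_0$, choose $k_j$ such that $U^k(K_j)$ misses $B_j$ for all $k>k_j$, and put $w_j\equiv2^{-j}\rho^{k_j}$. For $j\in I_1$, put $w_j\equiv\|z_j\|$.

Let $\Psi_j$ be the set of continuous functions $[0,\infty)\to[0,w_j]$ that are constant on $[0,1]$ and zero on $[2,\infty)$. For $j\in I_1$ we require the constant to be $w_j$. Each $\Psi_j$ is complete in the uniform metric, so the product $\Psi\equiv\prod_j\Psi_j$ is completely metrizable. For $\psi\in\Psi$ put $g_j\equiv\psi_j\circ t_j$ and

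$$H_\psi(u)\equiv\big(\rho^{-k}g_j(U^ku)\big)_{j,k},$$

so that $d(u,u')=\|H_\psi(u)-H_\psi(u')\|_\infty$.

We first check the properties other than dimension. For fixed $l$ the following hold, whatever $\psi$ is.

- For each $j$, the set $U^k(K_l)$ meets $B_j$ for only finitely many $k$.
- The forward orbit of $K_l$ meets only finitely many $B_j$ with $j\in I_1$.
- For $j\in I_0$ with $j\ge l$, all coordinates $(j,k)$ of $H_\psi$ are at most $2^{-j}$ on $K_l$.

Hence $H_\psi$ is a continuous map from $K_l$ to $\ell^\infty$, and it depends continuously on $\psi$, uniformly on $K_l$. A shift of $k$ gives $d(Uu,Uu')\le\rho\,d(u,u')$.

The $\psi$ with $\psi_j(0)>0$ for all $j\in I_0$ form a dense $G_\delta$ set. For them $d$ separates points. It is then a continuous metric, so it induces the usual topology on each compact set $K_l$. The indices in $I_1$ give $d(u,0)\ge\|u\|-1$. Every $d$-bounded sequence therefore lies in some $K_l$. Consequently $d$ is complete and induces the usual topology on $\mathbb R^n$.

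We turn to the dimension. For positive integers $l,p$, let $G_{lp}$ be the set of $\psi$ for which $H_\psi(K_l)$ can be covered by finitely many open balls whose radii satisfy

$$\sum_i\varepsilon_i^{\,D+1/p}<1/p.$$

By the continuity just noted and the compactness of $H_\psi(K_l)$, the set $G_{lp}$ is open. We show that it is dense.

Let $\psi\in\Psi$, a finite set $F$ of indices, and $\eta>0$ be given. Enlarge $F$ so that it contains every $j\in I_1$ for which $B_j$ meets the forward orbit of $K_l$. Divide $[1,2]$ into intervals $[s_{i-1},s_i]$ on which every $\psi_j$, $j\in F$, oscillates by less than $\eta$. By Lemma 3 we can choose $c_{ji}\in(s_{i-1},s_i)$, for $j\in F$, so that no $u$ satisfies $t_j(U^ku)=c_{ji}$ for more than $D$ triples $(j,i,k)$.

Take $\sigma>0$ so small that $[c_{ji}-\sigma,c_{ji}+\sigma]\subset(s_{i-1},s_i)$ for all $j,i$. Only finitely many triples have $U^k(K_l)\cap B_j\ne\emptyset$. For any $D+1$ of them, the largest of the numbers $|t_j(U^ku)-c_{ji}|$ is a positive continuous function of $u\in K_l$. After decreasing $\sigma$, we therefore have, for every $u\in K_l$,

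$$|t_j(U^ku)-c_{ji}|\le\sigma\quad\text{for at most }D\text{ triples}.\tag{2}$$

For $j\in F$, let $\psi'_j$ agree with $\psi_j$ at the points $s_i$, be linear on each interval $[c_{ji}-\sigma,c_{ji}+\sigma]$, and be constant on each complementary interval. Then $\psi'_j\in\Psi_j$ and $|\psi'_j-\psi_j|<\eta$. Put $\psi'_j=0$ for $j\in I_0\setminus F$, and $\psi'_j=\psi_j$ for $j\in I_1\setminus F$.

All but finitely many coordinates of $H_{\psi'}$ vanish identically on $K_l$. By (2), at each point of $K_l$ all but $D$ of the other coordinates lie in a fixed finite set. So $H_{\psi'}(K_l)$ is contained in a finite union of boxes of dimension at most $D$. Hence $\psi'\in G_{lp}$, which proves density.

By Baire's theorem, some $\psi$ lies in every $G_{lp}$ and has $\psi_j(0)>0$ for all $j$. For its metric, every $K_l$ has Hausdorff dimension at most $D$, and so has their union $\mathbb R^n$. ∎

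This completes Theorem 1. The next lemma is Theorem 2(b).

**LEMMA 5.** *There is a continuous $U$ with $U^J=0$ whose dominating representations all have dimension at least $nJ$.*

**PROOF.** Identify the cubes of Lemma 1 with $[0,1]^n$ by translation. For $l\ge1$ let

$$A_l\equiv[4^{-l},2\cdot4^{-l}]^n,\qquad M_l\equiv4^{l^2},\qquad\varepsilon_l\equiv4^{-l}/(2M_l).$$

By slightly perturbing a grid, choose $M_l^{nJ}$ tuples $(z_0,\dots,z_{J-1})\in A_l^J$ at mutual supremum distance at least $\varepsilon_l$, no two of which share an entry.

For every chosen tuple put $f_k(z_k)=z_{k-1}$, and put $f_k(0)=0$. The cubes $A_l$ are disjoint and shrink to $0$, so $f_k$ is well defined and continuous on a compact set. Extend it to a continuous map of $[0,1]^n$ into itself by Tietze's theorem, and take $U$ from Lemma 1.

Let $h$ be a dominating representation in dimension $N$. Then

$$\|U^ku-U^ku'\|\le C\,d(U^ku,U^ku')\le C\,d(u,u')\quad\text{for all }k.$$

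So the bounded set $h(Q_{J-1})$ contains $M_l^{nJ}$ points at mutual distance at least $c\,\varepsilon_l$, with $c>0$ independent of $l$. Comparing volumes gives $4^{l^2nJ}\le C'\,4^{(l^2+l)N}$ for all $l$. Hence $N\ge nJ$. ∎

For Lipschitz operators, the effect of all $J$ stages can be stored in one Lyapunov function. Changes of variables built from Lyapunov functions are used for differential equations by Grüne, Sontag and Wirth [6].

**LEMMA 6.** *Let $U$ be a $J$-stage contraction with Lipschitz constant $L$. Then $U$ has a representation in $\mathbb R^n\times\mathbb R$, normed by $\max(\|u\|,|s|)$. If $L\le1$, it has one by a homeomorphism of $(\mathbb R^n,\|\cdot\|)$. In both cases the contraction factor can be made arbitrarily small.*

**PROOF.** We need a function $V$ with $V(0)=0$ and Lipschitz constant $\Lambda\ge1$, such that

$$V(u)\ge\|u\|,\qquad V(Uu)\le\theta V(u)\quad\text{for some }\theta<1.$$

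In general take $V(u)\equiv\lambda(u,0)$ and $\theta=\alpha$. If $L\le1$, take instead $V(u)\equiv\sum_{k<J}3^{-k}\|U^ku\|$. In that case $\|U^ku\|$ is nonincreasing in $k$ and $V(u)\le\frac32\|u\|$, so

$$V(u)-V(Uu)\ge3^{1-J}\big(\|u\|-\|U^Ju\|\big)\ge2\cdot3^{-J}(1-\alpha^J)\,V(u).$$

Moreover, $V-\|\cdot\|$ then has Lipschitz constant at most $\frac12$.

For an integer $p\ge1$ define

$$h(u)\equiv\big(V(u)^pu,\ V(u)^{p+1}\big)\ \text{ in general},\qquad h(u)\equiv V(u)^pu\ \text{ if }L\le1.$$

Suppose $v\equiv V(u)\ge v'\equiv V(u')$, and write $\delta\equiv\|u-u'\|$. We claim that

$$\tfrac14\,v^p\delta\le\|h(u)-h(u')\|\le(p+1)\Lambda\,v^p\delta.\tag{3}$$

Put $\Delta\equiv\|v^pu-v'^pu'\|$ and $a\equiv(v^p-v'^p)\|u'\|$. The triangle inequality gives $|\Delta-v^p\delta|\le a$. Also

$$a\le p\Lambda v^p\delta,\qquad a\le v^{p+1}-v'^{p+1}\le(p+1)\Lambda v^p\delta.$$

These inequalities give the upper bound in (3). In the general case they also give $v^p\delta\le\Delta+a\le2\|h(u)-h(u')\|$.

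If $L\le1$, then $v\ge v'$ implies $\|u\|-\|u'\|\ge-\delta/2$. Therefore

$$\Delta\ge v^p\|u\|-v'^p\|u'\|\ge a-\tfrac12v^p\delta.$$

Adding $\Delta\ge v^p\delta-a$ gives $\Delta\ge\frac14v^p\delta$. This proves (3).

By (3), $h$ is one-to-one and

$$\|h(Uu)-h(Uu')\|\le4(p+1)\Lambda L\,\theta^p\,\|h(u)-h(u')\|.$$

The factor tends to $0$ as $p\to\infty$. Since $\delta\le2v$, (3) also shows that $h^{-1}$ is continuous. If $L\le1$, then $h$ maps every ray from $0$ onto itself, so it is a homeomorphism of $\mathbb R^n$. ∎

**LEMMA 7.** *For $n\ge2$ there is a Lipschitz $U$ with $U^2=0$ that has no representation in dimension $n$.*

**PROOF.** Let $|\cdot|$ be the Euclidean norm, $B$ the closed unit ball about $e_1=(1,0,\dots,0)$, and $\Sigma$ its boundary. For $y\in\mathbb R^{n-1}$ and $u\in\mathbb R^n$ put

$$E(y)\equiv\Big(1-\cos|y|,\ \frac{\sin|y|}{|y|}\,y\Big),\qquad
g(u)\equiv4\pi\,(1-|u-e_1|)^+\,(u_2,\dots,u_n).$$

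The map $E$ is smooth, takes its values in $\Sigma$, has $E(0)=0$, and maps $\{|y|\le\pi\}$ onto $\Sigma$. The map $g$ is bounded and Lipschitz, vanishes on $\Sigma$, and maps $\{(1,y):|y|\le\frac12\}$ onto $\{|y|\le\pi\}$. So $U\equiv E\circ g$ is Lipschitz, $U^2=0$, and $U(B)=\Sigma$.

Suppose that $h$ is a representation in dimension $n$, with factor $\rho<1$. Let $\mu\equiv\max_{u\in B}d(u,0)>0$. By invariance of domain $h$ is an open map, so the maximum is not attained in the interior of $B$. It is therefore attained at a point of $\Sigma$, which has the form $Uu$ with $u\in B$. Then $\mu=d(Uu,U0)\le\rho\mu$, a contradiction. ∎

Lemmas 6 and 7 give parts (c) and (d) of Theorem 2.

**REMARKS.** (1) Lemma 3 of [16] assumes only that $\sup_k\alpha^{-k}\|U^ku-U^ku'\|<\infty$ for all $u,u'$. This holds whenever $\|Uu\|\le\alpha\|u\|$ for all $u$. In that generality no finite dimension suffices, even for a continuous operator in the plane.

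**LEMMA 8.** *Let $n\ge2$ and $0<\alpha<1$. There is a continuous $U$ on $\mathbb R^n$ with $\|Uu\|_\infty\le\alpha\|u\|_\infty$ such that, in every continuous metric for which $U$ is Lipschitz, every neighborhood of $0$ has infinite Hausdorff dimension.*

**PROOF.** Put $R\equiv2/\alpha$ and $Q_k\equiv R^k([1,2]\times[0,1]^{n-1})$ for all integers $k$. On $[1,2]$ let $\Gamma$ be the copy of $\gamma_n$ that fills $Q_{-1}$. On $[2,R]$ let it be linear, with $\Gamma(R)=R\,\Gamma(1)$. Extend it by $\Gamma(Rt)=R\,\Gamma(t)$ for $t>0$, and by $0$ for $t\le0$.

Then $\|\Gamma(t)\|_\infty\le\alpha|t|$, so $Uu\equiv\Gamma(u_1)$ is continuous and satisfies the stated bound. Lemma 2 applies to any number of consecutive cubes. Hence every $Q_k$ has infinite Hausdorff dimension. ∎

(2) Monotonicity, the other basic hypothesis in [4], does not remove the growth in $J$. Let $n\ge3$ and $J\ge2$, and use the supremum norm. Take an affine copy $Q\subset[0,1]^n$ of $[0,1]^{n-1}$ in a hyperplane on which $\sum_iz_i$ is constant. Put $Q_k\equiv Q+3k\mathbf 1$. Let $f$ be the map of Lemma 2, with $m=n-1$, on $Z\equiv Q_1\cup\dots\cup Q_{J-1}$. The operator

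$$(Uu)_i\equiv\max\Big\{0,\ \max_{z\in Z}\big[f_i(z)-C\|(z-u)^+\|^{1/n}\big]\Big\}$$

is continuous and monotone.

For $z,u$ in the same cube we have $\|z-u\|\le(n-1)\|(z-u)^+\|$. If $u\le(3k+1)\mathbf 1$ and $z\in Q_l$ with $l>k$, then $\|(z-u)^+\|\ge2$. The values of $f$ on lower cubes are componentwise smaller. So for large $C$ we have $U=f$ on $Z$.

For such $C$, the operator also maps $\{u\le(3k+1)\mathbf 1\}$ into $\{u\le(3k-2)\mathbf 1\}$ if $k\ge1$, and to $0$ if $k=0$. Since always $Uu\le(3J-5)\mathbf 1$, we get $U^J=0$. By Lemma 2, every continuous metric for which $U$ is Lipschitz has Hausdorff dimension at least $(n-2)J+1$.

(3) The operators of [13] are Lipschitz and those of [4] are nonexpansive. The lower bounds that grow with $J$ therefore concern the general operators of [16, Remark 3], and not those decision processes. The proof of Lemma 6 is valid in any Banach space. For a weighted supremum norm on a general state space, its extra coordinate amounts to one extra state. The small contraction factor there does not mean faster convergence, because the new distance is of order $\|u\|^{p+1}$ near the fixed point.

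(4) One value is left undetermined. For continuous operators with $n\ge2$ and $J\ge3$, and representations that need not be dominating, we have only placed the worst-case dimension between $(n-1)J+2$ and $nJ$. By Theorem 1(a), a better lower bound cannot come from Hausdorff dimension alone.

## References

1. BESSAGA, C., "On the Converse of the Banach Fixed-Point Principle," *Colloq. Math.*, Vol. 7 (1959), pp. 41–43.
2. CHEN, Z., CHEN, Z., SI, N. AND WANG, S., "Achieving $\varepsilon^{-2}$ Dependence for Average-Reward Q-Learning with a New Contraction Principle," arXiv:2601.21301 (2026).
3. DASKALAKIS, C., TZAMOS, C. AND ZAMPETAKIS, M., "A Converse to Banach's Fixed Point Theorem and Its CLS-Completeness," *Proc. 50th ACM Symposium on Theory of Computing* (2018), pp. 44–50.
4. DENARDO, E. V., "Contraction Mappings in the Theory Underlying Dynamic Programming," *SIAM Review*, Vol. 9 (1967), pp. 165–177.
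5. EVANS, L. C. AND GARIEPY, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
6. GRÜNE, L., SONTAG, E. D. AND WIRTH, F. R., "Asymptotic Stability Equals Exponential Stability, and ISS Equals Finite Energy Gain—If You Twist Your Eyes," *Systems Control Lett.*, Vol. 38 (1999), pp. 127–134.
7. HUREWICZ, W. AND WALLMAN, H., *Dimension Theory*, Princeton University Press, 1941.
8. JANOS, L., "A Converse of Banach's Contraction Theorem," *Proc. Amer. Math. Soc.*, Vol. 18 (1967), pp. 287–289.
9. KATOK, A. AND HASSELBLATT, B., *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.
10. KULESZA, J., "Zero-Dimensional Covers of Finite Dimensional Dynamical Systems," *Ergodic Theory Dynam. Systems*, Vol. 15 (1995), pp. 939–950.
11. KULPA, W., "The Poincaré–Miranda Theorem," *Amer. Math. Monthly*, Vol. 104 (1997), pp. 545–550.
12. LINDENSTRAUSS, E., "Lowering Topological Entropy," *J. Anal. Math.*, Vol. 67 (1995), pp. 231–267.
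13. LIPPMAN, S. A., "On Dynamic Programming with Unbounded Rewards," *Management Science*, Vol. 21 (1975), pp. 1225–1233.
14. MEYERS, P. R., "A Converse to Banach's Contraction Theorem," *J. Res. Nat. Bur. Standards*, Vol. 71B (1967), pp. 73–76.
15. MILNE, S. C., "Peano Curves and Smoothness of Functions," *Advances in Math.*, Vol. 35 (1980), pp. 129–157.
16. VAN NUNEN, J. A. E. E. AND WESSELS, J., "A Note on Dynamic Programming with Unbounded Rewards," *Management Science*, Vol. 24 (1978), pp. 576–580.
17. WALTER, W., "A Note on Contraction," *SIAM Review*, Vol. 18 (1976), pp. 107–111.
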